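# The sample complexity of quantum state tomography in Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the number of copies needed to learn an arbitrary state of $m$ qubits in the quantum Wasserstein distance of order one. For an error of $\varepsilon$ per qubit, below the hashing threshold $\varepsilon_*\approx0.189$, this number is $e^{mR(\varepsilon)}$ to within a factor $O(\sqrt m)$ in either direction. Here $R(\varepsilon)=\log4-h(\varepsilon)-\varepsilon\log3$ is the entanglement-assisted rate-distortion function of a qubit. The threshold is sharp: above it, the exponent is strictly smaller than $R(\varepsilon)$. The protocol estimates the Pauli coefficients in mean square and then depolarizes its own estimate. The converse shows that no measurement on fewer copies can find a state within the error-correction radius of an unknown random code. We also prove that every covariant protocol, including Keyl's, needs exponentially more copies than the optimum. At $\varepsilon=0.1$ and in dimension $d=2^m$, the optimum is about $d^{1.37}$, whereas covariant protocols need at least $d^{1.97}$.

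## 1 Introduction

A tomography protocol measures $n$ copies of an unknown state $\rho$ and returns an estimate $\sigma$. The number of copies it needs depends on how the error is measured. For $m$ qubits and constant error in trace distance, the answer is $\Theta(d^2)$ with $d=2^m$, and several different protocols attain it [4, 5, 6].

The trace distance can treat an error on a single qubit as a complete failure. The quantum Wasserstein distance $W_1$ [7] instead extends the Hamming distance, and counts roughly how many qubits are wrong. An estimate with small normalized error $\overline W_1=W_1/m$ predicts every Lipschitz observable, and also the entropy, up to a small error per qubit [7, 11].

Grootveld, Maloney, Pollack and Wu [1] observed that this distance can tell apart protocols that are equally good in trace distance. At the maximally mixed state, and at very high confidence, they showed that Keyl's protocol [3] beats the Hilbert–Schmidt pretty good measurement by a factor of order at least $\varepsilon\log d$. Keyl's protocol also has the best large-deviation rate function among covariant protocols [2]. These comparisons leave the underlying question open:

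> *How many copies does tomography in Wasserstein distance require, and does any of the standard protocols achieve this number?*

The answer involves the number of Pauli errors of weight at most $k$,
$$B_k:=\sum_{j=0}^k3^j\binom mj .$$
We write $N^*(\mathrm{dist},\varepsilon,\delta)$ for the least number of copies with which some protocol has error below $\varepsilon$, with probability at least $1-\delta$, on every state (Definition 2.1). Arbitrary collective measurements are allowed.

**Theorem 1.1 (Optimal sample complexity).** *There are absolute constants $c,C>0$ such that, for every integer $k\ge0$ with $B_k\le cd/m^3$ and every $0<\delta\le1/2$,*
$$\frac cm\cdot\frac{d^2}{B_k}\;\le\;N^*\big(W_1,k+\tfrac12,\delta\big)\;\le\;C\,\frac{d^2}{B_k}\log\frac1\delta .$$
*The upper bound holds for all $k\le m/2$.*

At fixed confidence, the two bounds differ by a single logarithm of the dimension. To state the result for a fixed error per qubit, let $h$ be the binary entropy in nats, and put
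$$g(\varepsilon):=h(\varepsilon)+\varepsilon\log3,\qquad R(\varepsilon):=\log4-g(\varepsilon).$$
The function $R$ decreases strictly from $\log 4$ to $0$ on $[0,3/4]$. It is the entanglement-assisted rate-distortion function of a maximally mixed qubit, counted in classical communication [8]. The *hashing threshold* $\varepsilon_*\approx0.1893$ is the solution of $g(\varepsilon_*)=\log2$ in this interval. We write $N_r^*$ for the sample complexity on states of rank at most $r$.

**Theorem 1.2 (The exponent and its range).** *Fix $0<\delta\le1/2$.*

1. *Let $0<\varepsilon<\varepsilon_*$. There are $c',C'>0$, depending only on $\varepsilon$ and $\delta$, such that for all large $m$ and all $1\le r\le d$,*
$$\frac{c'}m\min\big\{rd,\sqrt m\,e^{mR(\varepsilon)}\big\}\le N_r^*(\overline W_1,\varepsilon,\delta)\le C'\min\big\{rd,\sqrt m\,e^{mR(\varepsilon)}\big\}.$$
*In particular,*
$$\lim_{m\to\infty}\frac1m\log N^*(\overline W_1,\varepsilon,\delta)=R(\varepsilon).$$
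*With at most $e^{m(R(\varepsilon)-\gamma)}$ copies, for any fixed $\gamma>0$, the worst-case success probability of every protocol is exponentially small in $m$.*

2. *Let $\varepsilon_*<\varepsilon<3/4$. Then*
$$\limsup_{m\to\infty}\frac1m\log N^*(\overline W_1,\varepsilon,\delta)<R(\varepsilon).$$

Part 1 gives the best achievable error for every budget $n=d^\alpha$ with $1<\alpha<2$. It also identifies the hard instances. Wasserstein tomography of all states costs about as much as trace-distance tomography at rank $d/B_k$, which is the code dimension in the quantum Hamming bound. Part 2 shows that the restriction to $\varepsilon<\varepsilon_*$ belongs to the problem and not to the proof. We do not determine the exponent for $\varepsilon\ge\varepsilon_*$.

The second half of the question has a negative answer. Let $N^{\rm cov}$ denote the optimal sample complexity among covariant protocols.

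**Theorem 1.3 (Covariance has an exponential cost).** *For $0<\varepsilon<1/2$ and $0<\delta\le1/2$,*
$$\liminf_{m\to\infty}\frac1m\log N^{\rm cov}(\overline W_1,\varepsilon,\delta)\;\ge\;\log2+h\big(\tfrac12-\varepsilon\big)\;>\;R(\varepsilon)\;\ge\;\limsup_{m\to\infty}\frac1m\log N^*(\overline W_1,\varepsilon,\delta).$$

This applies to every protocol analyzed in [1]. For small $\varepsilon$, a covariant protocol lowers the exponent $\log4$ by at most $O(\varepsilon^2)$, while the optimal protocol lowers it by about $\varepsilon\log(1/\varepsilon)$. As in [1], covariance refers to the final estimate. The theorem makes no claim about a covariant measurement followed by non-covariant processing.

Section 2 fixes notation. Section 3 constructs the protocol, and Section 4 proves the converse, whose main step is Proposition 4.6. Section 5 proves Theorem 1.2, and Section 6 proves Theorem 1.3. The appendices derive two auxiliary lemmas from known results.

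### 1.1 Related Work

Rouzé and Stilck França [9] showed that Gibbs states satisfying a transportation-cost inequality can be learned in $\overline W_1$ from very few copies. De Palma, Klein and Pastorello [10] obtained a similar conclusion for arbitrary states in a weaker, local distance. For arbitrary states and $\overline W_1$ itself, the best earlier bound we know of is the $O(d^2/\varepsilon^2)$ inherited from trace distance.

The function $g$ occurs in the entropy continuity bound of De Palma and Trevisan [11]. That bound implies that pure states lie at normalized distance at least $\varepsilon_*$ from the maximally mixed state [10]. Lemma 4.1 uses a truncation of the distance operator of a subspace, which appears in [11, 12] and goes back to Osborne and Winter. Multiscale estimates of the kind in Section 3 are classical for empirical measures [13, 14].

The quantity $R(p)$ is also the entanglement-assisted capacity of the depolarizing channel. This capacity is achievable for identification at low noise, by work of Hayden and Winter [15], and Singh [16] showed that it is a strong converse bound for identification. Those results count distinguishable outputs of a fixed channel. Our problem is to count copies, and the estimate may be any state.

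We use two recent tools. The first is a mean-square guarantee for estimating many observables, due to Grewal, Pelecanos, Spilecki, Tang and Wright [17] and based on an inequality of Mishra, Lami and Wilde [18]. The second is the theorem of Ma, Tan and Wright [19] that Haar random codes approximately attain the Hamming bound. The decomposition in Lemma 4.5 is the toy Fock space of quantum probability [20].

## 2 Preliminaries

Throughout, $d=2^m$ and $\mathcal D_d$ is the set of states on $(\mathbb C^2)^{\otimes m}$. Logarithms are natural. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants with subscripts are fixed.

### 2.1 Sample complexity

A protocol on $n$ copies is a POVM $E_n$ on $(\mathbb C^d)^{\otimes n}$ with outcomes in $\mathcal D_d$. Its estimate $\sigma$ has law $\mathbb P_\rho(A)=\operatorname{Tr}[E_n(A)\rho^{\otimes n}]$. It is *covariant* if $E_n(UAU^\dagger)=U^{\otimes n}E_n(A)(U^\dagger)^{\otimes n}$ for all $U\in\mathrm U(d)$ and all Borel sets $A$.

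**Definition 2.1 (Worst-case sample complexity).** $N_r^*(\mathrm{dist},\varepsilon,\delta)$ is the least $n\ge1$ for which some protocol satisfies
$$\mathbb P_\rho\big(\mathrm{dist}(\rho,\sigma)\ge\varepsilon\big)\le\delta$$
for every $\rho$ of rank at most $r$. We put $N^*=N_d^*$. We define $N^{\rm cov}$ like $N^*$, allowing only covariant protocols.

### 2.2 The Wasserstein distance

For traceless Hermitian $\Delta$, let
$$\|\Delta\|_{W_1}:=\frac12\inf\Big\{\sum_{i=1}^m\|\Delta_i\|_1:\ \Delta=\sum_{i=1}^m\Delta_i,\ \Delta_i=\Delta_i^\dagger,\ \operatorname{Tr}_i\Delta_i=0\Big\},\tag{1}$$
and let $W_1(\rho,\sigma)=\|\rho-\sigma\|_{W_1}$. This is a norm, and [7, Proposition 2] gives
$$\|\Delta\|_{W_1}\le\frac m2\|\Delta\|_1 .\tag{2}$$

Call a Hermitian operator $H$ *Lipschitz* if, for each $i$, there is a Hermitian $H_i$ acting trivially on qubit $i$ with $\|H-H_i\|\le1/2$. For any decomposition in (1) we have $\operatorname{Tr}(H\Delta_i)=\operatorname{Tr}[(H-H_i)\Delta_i]$. Hence
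$$\operatorname{Tr}[H(\rho-\sigma)]\le W_1(\rho,\sigma)\qquad\text{for Lipschitz }H.\tag{3}$$

### 2.3 Pauli errors

Let $\mathsf P_m=\{\mathsf I,\mathsf X,\mathsf Y,\mathsf Z\}^{\otimes m}$. The weight $|P|$ of $P\in\mathsf P_m$ is its number of non-identity factors. There are $s_j=3^j\binom mj$ operators of weight $j$. For $1\le j\le m/2$ we have $s_j\ge3s_{j-1}$, so
$$B_k\le\tfrac32s_k,\qquad B_j\le3^{j-k}B_k\qquad(0\le j\le k\le m/2).\tag{4}$$
For fixed $p\in(0,1)$ and $k=pm+O(1)$, Stirling's formula gives
$$s_k=\Theta\big(m^{-1/2}e^{mg(p)}\big).\tag{5}$$

A nonnegative vector $w=(w_P)_{P\in\mathsf P_m}$ defines a seminorm on Hermitian operators, and has a total mass:
$$\|\Delta\|_w^2:=\sum_Pw_P\,(\operatorname{Tr}P\Delta)^2,\qquad M(w):=\sum_Pw_P .$$
For nonempty $\mathcal A\subseteq\mathsf P_m$, define the channel $\mathcal N_{\mathcal A}(\Delta)=|\mathcal A|^{-1}\sum_{Q\in\mathcal A}Q\Delta Q$.

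**Lemma 2.2 (Trace norm after Pauli noise).** *There is a nonnegative vector $w^{\mathcal A}$ with $M(w^{\mathcal A})=d^2/|\mathcal A|$ such that $\|\mathcal N_{\mathcal A}(\Delta)\|_1\le\|\Delta\|_{w^{\mathcal A}}$ for all Hermitian $\Delta$.*

*Proof.* Write $QPQ=\chi_Q(P)P$ with $\chi_Q(P)=\pm1$. Then $\mathcal N_{\mathcal A}(P)=\lambda_PP$, where $\lambda_P=|\mathcal A|^{-1}\sum_{Q\in\mathcal A}\chi_Q(P)$. Set $w_P^{\mathcal A}=\lambda_P^2$. The orthogonality relation $\sum_P\chi_Q(P)\chi_{Q'}(P)=d^2\delta_{QQ'}$ gives the mass. Expanding $\Delta=d^{-1}\sum_P(\operatorname{Tr}P\Delta)P$ gives
$$\|\mathcal N_{\mathcal A}(\Delta)\|_1^2\le d\,\|\mathcal N_{\mathcal A}(\Delta)\|_2^2=\|\Delta\|_{w^{\mathcal A}}^2 .\qquad\square$$

## 3 Tomography with a depolarized estimate

Let $\mathcal N_j$ apply a uniformly random Pauli operator of weight exactly $j$. Replacing $\rho$ by $\mathcal N_k(\rho)$ costs at most $k$ in $W_1$. We will show that it divides the number of copies needed by $B_k$.

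### 3.1 Smoothing

For $j<m$, let $\mathcal N_{j,i}$ apply a uniformly random Pauli operator of weight $j$ that is trivial on qubit $i$. Let $\mathcal T_i$ apply a uniformly random one of $\mathsf X,\mathsf Y,\mathsf Z$ to qubit $i$.

**Lemma 3.1 (Adding one error).** *For Hermitian $\Delta$ and $0\le j<m$,*
$$\|\mathcal N_{j+1}(\Delta)-\mathcal N_j(\Delta)\|_{W_1}\le\frac1m\sum_{i=1}^m\|\mathcal N_{j,i}(\Delta)\|_1 .$$
*In particular, $W_1(\mathcal N_j(\rho),\mathcal N_l(\rho))\le|j-l|$ for every state $\rho$ and all $0\le j,l\le m$.*

*Proof.* By symmetry, $\mathcal N_j=\frac1m\sum_i\mathcal N_{j,i}$ and $\mathcal N_{j+1}=\frac1m\sum_i\mathcal T_i\mathcal N_{j,i}$. Use $\Delta_i=\frac1m(\mathcal T_i-\mathrm{id})\mathcal N_{j,i}(\Delta)$ in (1). These operators satisfy $\operatorname{Tr}_i\Delta_i=0$ and $\|\Delta_i\|_1\le\frac2m\|\mathcal N_{j,i}(\Delta)\|_1$. The last claim follows from the triangle inequality. $\square$

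**Lemma 3.2 (Multiscale bound).** *For $0\le k\le m/2$, there is a nonnegative vector $w$ with $M(w)\le Cd^2/B_k$ such that*
$$\|\mathcal N_k(\Delta)\|_{W_1}\le\|\Delta\|_w$$
*for every traceless Hermitian $\Delta$.*

*Proof.* Put $\ell=\lfloor3m/5\rfloor$, so that $k\le\ell<m$. Telescoping from $k$ to $\ell$, and using Lemma 3.1 and (2), we get
$$\|\mathcal N_k(\Delta)\|_{W_1}\le\sum_{j=k}^{\ell-1}\frac1m\sum_{i=1}^m\|\mathcal N_{j,i}(\Delta)\|_1+m\|\mathcal N_\ell(\Delta)\|_1 .$$
Apply Lemma 2.2 to each term. This bounds the right side by a sum $\sum_\alpha c_\alpha\|\Delta\|_{w^\alpha}$, with coefficients $c_\alpha\in\{1/m,m\}$. Set
$$Z=\sum_\alpha c_\alpha M(w^\alpha)^{1/2},\qquad w=Z\sum_\alpha c_\alpha M(w^\alpha)^{-1/2}\,w^\alpha .$$
Then $M(w)=Z^2$, and Cauchy–Schwarz gives $\sum_\alpha c_\alpha\|\Delta\|_{w^\alpha}\le\|\Delta\|_w$.

It remains to bound $Z$. The channel $\mathcal N_{j,i}$ averages over $s_j'=3^j\binom{m-1}j$ operators. For $j<\ell$ we have $s'_{j+1}/s'_j=3m/(j+1)-3\ge2$. Also $s'_k=(1-k/m)s_k\ge B_k/3$ by (4), and $s_\ell\ge s'_\ell$. Since $\ell-k\ge m/10-1$,
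$$Z\le\sqrt{\frac{3d^2}{B_k}}\Big(\sum_{t\ge0}2^{-t/2}+m\,2^{-(m/10-1)/2}\Big)\le\frac{Cd}{\sqrt{B_k}}.\qquad\square$$

### 3.2 The protocol

The following is the weighted form of [17, Proposition 2.2]. Appendix A includes its short proof.

**Lemma 3.3 (Mean-square estimation).** *For every nonnegative $w$ and every $n\ge1$, some protocol on $n$ copies returns a state $\widetilde\rho$ with $\mathbb E_\rho\|\rho-\widetilde\rho\|_w^2\le2M(w)/n$ for all $\rho\in\mathcal D_d$.*

For a nonzero vector $w$ and a radius $k$, consider the following protocol.

> 1. Form $L=\lceil8\log(1/\delta)\rceil$ batches of $\lceil512M(w)\rceil$ copies each. Apply Lemma 3.3 to each batch, obtaining $\widetilde\rho_1,\dots,\widetilde\rho_L$.
> 2. Select an outcome $\widetilde\rho$ that is within $1/4$ in $\|\cdot\|_w$ of more than half of the outcomes. If there is none, select $\widetilde\rho_1$.
> 3. Output $\sigma=\mathcal N_k(\widetilde\rho)$.

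**Proposition 3.4 (Error of the protocol).** *Suppose that $\|\mathcal N_k(\Delta)\|_{W_1}\le\|\Delta\|_w$ for all traceless Hermitian $\Delta$, and let $\delta\le1/2$. The protocol uses at most $C(1+M(w))\log(1/\delta)$ copies. For every $\rho$, with probability at least $1-\delta$,*
$$W_1(\rho,\sigma)<W_1(\rho,\mathcal N_k(\rho))+\tfrac12\le k+\tfrac12 .$$

*Proof.* By Markov's inequality, each outcome is within $1/8$ of $\rho$ in $\|\cdot\|_w$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the outcomes have this property, except with probability $e^{-L/8}\le\delta$.

On that event, step 2 finds a qualifying outcome, and it lies within $1/4$ of an accurate one. Thus $\|\rho-\widetilde\rho\|_w\le3/8$, which gives $W_1(\mathcal N_k(\rho),\sigma)\le3/8$. The triangle inequality and Lemma 3.1 finish the proof. $\square$

Together with Lemma 3.2, this proves the upper bound in Theorem 1.1.

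*Remark.* Lemma 3.3 comes from a minimax argument. An efficient alternative is to estimate every Pauli coefficient to accuracy $\eta=1/(8\sqrt{M(w)})$, and then use semidefinite programming to find a state $\widetilde\rho$ matching all the estimates within $2\eta$. This again gives $\|\rho-\widetilde\rho\|_w\le3/8$. Li's algorithm [21, Theorem 2] produces the estimates from $O(m^5/\eta^2)$ copies at constant confidence. The resulting protocol runs in time polynomial in $d$ and uses $O(m^5d^2/B_k)$ copies.

## 4 A lower bound for arbitrary protocols

A standard packing argument loses a factor of two in the radius, and here such a loss would change the exponent. We therefore bound directly the weight that an estimate can place near the support of $\rho$.

### 4.1 Neighborhoods of a random code

For a state $\rho$ with support $V$, let $\Pi_j=\Pi_j(\rho)$ be the projector onto
$$V_j:=\operatorname{span}\{Pv:\ v\in V,\ |P|\le j\}.$$

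**Lemma 4.1 (Distance from the support).** *For all states $\rho,\sigma$ and all $k\ge0$,*
$$W_1(\rho,\sigma)\ge k+1-\sum_{j=0}^k\operatorname{Tr}(\sigma\Pi_j).$$

*Proof.* Let $\Pi_{j,i}$ project onto the span of all vectors obtained from $V_j$ by applying an operator on qubit $i$. This subspace is invariant under all such operators, so $\Pi_{j,i}$ acts trivially on qubit $i$. Moreover, $\Pi_j\le\Pi_{j,i}\le\Pi_{j+1}$. For $H=\sum_{j=0}^k\Pi_j$ we obtain
$$0\le\sum_{j=0}^k\Pi_{j,i}-H\le\Pi_{k+1}-\Pi_0\le\mathbf 1 .$$
Thus $H$ is Lipschitz, with $H_i=\sum_{j}\Pi_{j,i}-\frac12\mathbf 1$. Since $\operatorname{Tr}(\rho H)=k+1$, the claim follows from (3). $\square$

Let $\mu_r$ be the rank-$r$ Hilbert–Schmidt measure, that is, the law of the marginal on $\mathbb C^d$ of a Haar random unit vector in $\mathbb C^d\otimes\mathbb C^r$.

**Definition 4.2 (Generic state).** Let $\rho$ have rank $r$ and support $V$. Define
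$$T_j:\bigoplus_{|P|\le j}V\to\mathbb C^d,\qquad T_j\big((v_P)_P\big)=\sum_{|P|\le j}Pv_P .$$
We call $\rho$ *$k$-generic* if its nonzero eigenvalues lie in $[\frac1{3r},\frac3r]$ and $\frac12\|x\|\le\|T_kx\|\le\frac32\|x\|$ for all $x$.

Appendix B deduces the next lemma from the theorem of Ma, Tan and Wright.

**Lemma 4.3 (Random states are generic).** *There is an absolute constant $c_0\in(0,1/2)$ such that, if*
$$(r+m^3)B_k\le c_0d,\tag{6}$$
*then $\rho\sim\mu_r$ is $k$-generic except with probability at most $d^{-4m}$.*

Since $B_{\lfloor m/2\rfloor}\ge d/2$, condition (6) forces $k<m/2$. We write
$$\mathcal B_j(\rho):=\sum_{|P|\le j}P\rho P .$$

**Lemma 4.4 (Operator bounds for generic states).** *If $\rho$ is $k$-generic and $j\le k$, then*
$$\frac1{12r}\Pi_j\le\mathcal B_j(\rho)\le\frac7r\mathbf 1\tag{7}$$
*and*
$$0\le\sum_{|P|,|Q|\le j}\operatorname{Tr}(\rho PQ)\,PQ\le\frac94B_j\mathbf 1 .\tag{8}$$

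*Proof.* The map $T_j$ is a restriction of $T_k$, so its singular values lie in $[\frac12,\frac32]$. Its range is $V_j$, and $T_jT_j^\dagger=\sum_{|P|\le j}P\Pi_0P$. This sum therefore lies between $\frac14\Pi_j$ and $\frac94\Pi_j$. Combining this with $\frac1{3r}\Pi_0\le\rho\le\frac3r\Pi_0$ gives (7).

For (8), let $\Gamma$ be the $B_j\times B_j$ matrix with entries $\Gamma_{PQ}=\operatorname{Tr}(\rho PQ)$. Diagonalize $\rho=\sum_ap_a|v_a\rangle\langle v_a|$. For any vector $z$,
$$z^\dagger\Gamma z=\sum_ap_a\Big\|\sum_Qz_QQv_a\Big\|^2\in\Big[0,\tfrac94\|z\|^2\Big].$$
Let $\Xi=\sum_{|Q|\le j}|Q\rangle\otimes Q$. The operator in (8) equals $\Xi^\dagger(\Gamma\otimes\mathbf 1)\Xi$, and $\Xi^\dagger\Xi=B_j\mathbf 1$. $\square$

### 4.2 A moment bound

We now work on $n+1$ copies of $\mathbb C^d$, labelled $0,1,\dots,n$. Register $0$ will hold the estimate, and the other registers will hold the samples.

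**Lemma 4.5 (One register coupled to many copies).** *Let $\rho\in\mathcal D_d$, and let $Y$ be Hermitian on $\mathbb C^d\otimes\mathbb C^d$. Suppose that*
$$\big\|\operatorname{Tr}_2[(\mathbf 1\otimes\rho)Y]\big\|\le a,\qquad\big\|\operatorname{Tr}_2[(\mathbf 1\otimes\rho)Y^2]\big\|\le v,\qquad\|Y\|\le b .$$
*Then $X=\sum_{i=1}^nY_{0i}$ satisfies, for every integer $p\ge1$,*
$$\operatorname{Tr}\big[(\mathbf 1\otimes\rho^{\otimes n})X^{2p}\big]\le d\,\big(na+2\sqrt{pnv}+pb\big)^{2p}.$$

*Proof.* Let $\psi\in\mathcal K$ purify $\rho$, and let $Y$ act trivially on the purifying system. With respect to $\mathcal K=\mathbb C\psi\oplus\psi^\perp$, write
$$Y=\begin{pmatrix}A&L^\dagger\\L&D\end{pmatrix}.$$
Then $\|A\|\le a$ and $\|D\|\le b$. Also $A^2+L^\dagger L=\operatorname{Tr}_2[(\mathbf 1\otimes\rho)Y^2]$, so $\|L\|^2\le v$.

Decompose $\mathbb C^d\otimes\mathcal K^{\otimes n}=\bigoplus_{S\subseteq\{1,\dots,n\}}\mathcal H_S$. In $\mathcal H_S$, the registers in $S$ lie in $\psi^\perp$ and the other sample registers lie in $\mathbb C\psi$. Then $X=X_0+X_++X_+^\dagger$. The operator $X_0$ preserves each $\mathcal H_S$ and has norm at most $na+|S|b$ on it, while
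$$(X_+\xi)_S=\sum_{i\in S}L_{0i}\,\xi_{S\setminus\{i\}} .$$

Let $\Pi_{\le p}$ project onto the summands with $|S|\le p$. By Cauchy–Schwarz,
$$\|\Pi_{\le p}X_+\xi\|^2\le pv\sum_S\sum_{i\in S}\|\xi_{S\setminus\{i\}}\|^2\le pnv\,\|\xi\|^2 .$$
Hence $\|\Pi_{\le p}X\Pi_{\le p}\|\le na+2\sqrt{pnv}+pb$.

Each application of $X$ increases $|S|$ by at most one. For $\xi\in\mathcal H_\emptyset$ we therefore have $X^p\xi=(\Pi_{\le p}X\Pi_{\le p})^p\xi$. The trace in the statement is the sum of $\|X^p(e\otimes\psi^{\otimes n})\|^2$ over an orthonormal basis $e$ of $\mathbb C^d$, and the bound follows. $\square$

### 4.3 The weight of an estimate near the code

**Proposition 4.6 (Overlap bound).** *Assume (6). Draw $\rho\sim\mu_r$, and let $\sigma$ be the output of any protocol on $\rho^{\otimes n}$. For every $0\le j\le k$,*
$$\mathbb E\operatorname{Tr}\big(\sigma\,\Pi_j(\rho)\big)\le C\left(\frac{(r+m)B_j}d+\frac{\sqrt{mnB_j}}d+\frac n{rd}\right).$$

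*Proof.* We may assume $n\le d^2$, since otherwise $n/(rd)>1$. By Lemma 4.3 and (7),
$$\mathbb E\operatorname{Tr}(\sigma\Pi_j)\le12r\,\mathbb E\operatorname{Tr}\big[\sigma\,\mathcal B_j(\rho)\big]+d^{-4m}.\tag{9}$$

*Step 1: an exact formula.* Let $\Omega_n=\mathbb E\,\rho^{\otimes n}$. The $n$th moment of a Haar random pure state is the normalized projector onto the symmetric subspace. Tracing out the purifying registers gives
$$\Omega_n=\frac1{dr(dr+1)\cdots(dr+n-1)}\sum_{\pi\in S_n}r^{\mathrm{cyc}(\pi)}U_\pi ,$$
where $U_\pi$ permutes the registers and $\mathrm{cyc}$ counts cycles.

Let $F$ be the swap, and let $J=\sum_{i=1}^nF_{0i}$ be the Jucys–Murphy element. Every permutation of $\{0,\dots,n\}$ is uniquely of the form $\pi$ or $(0\,i)\pi$ with $\pi\in S_n$. In the first case it has $\mathrm{cyc}(\pi)+1$ cycles, and in the second it has $\mathrm{cyc}(\pi)$. Thus
$$\Omega_{n+1}=\frac{r+J}{dr+n}\,(\mathbf 1\otimes\Omega_n).\tag{10}$$
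Moreover, $J$ commutes with permutations of the samples, and hence with $\mathbf 1\otimes\Omega_n^{1/2}$.

Define
$$\Lambda=\int\sigma\otimes E_n(\mathrm d\sigma),\qquad\omega=(\mathbf 1\otimes\Omega_n^{1/2})\,\Lambda\,(\mathbf 1\otimes\Omega_n^{1/2}).$$
We have $0\le\Lambda\le\mathbf 1$ and $\operatorname{Tr}_0\Lambda=\mathbf 1$. It follows that
$$\omega\text{ is a state},\qquad\omega\le\mathbf 1\otimes\Omega_n .\tag{11}$$
Put $X=\sum_{|P|\le j}P_0JP_0$, where $P_0$ is $P$ acting on register $0$. By (10),
$$\mathbb E\operatorname{Tr}\big[\sigma\,\mathcal B_j(\rho)\big]=\sum_{|P|\le j}\operatorname{Tr}\big[P_0\Lambda P_0\,\Omega_{n+1}\big]=\frac{rB_j+\operatorname{Tr}(\omega X)}{dr+n}.\tag{12}$$

*Step 2: removing the measurement.* Jensen's inequality and (11) give
$$|\operatorname{Tr}(\omega X)|^{2m}\le\operatorname{Tr}(\omega X^{2m})\le\mathbb E_{\rho\sim\mu_r}\operatorname{Tr}\big[(\mathbf 1\otimes\rho^{\otimes n})X^{2m}\big].\tag{13}$$
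The right side does not depend on the protocol.

*Step 3: bounding the moment.* We have $X=\sum_iY_{0i}$, where
$$Y=\sum_{|P|\le j}(P\otimes\mathbf 1)F(P\otimes\mathbf 1)=\sum_{|P|\le j}(P\otimes P)F .$$
Clearly $\|Y\|\le B_j$. Since $F$ commutes with each $P\otimes P$, we have $Y^2=\sum_{P,Q}PQ\otimes PQ$. Therefore
$$\operatorname{Tr}_2[(\mathbf 1\otimes\rho)Y]=\mathcal B_j(\rho),\qquad\operatorname{Tr}_2[(\mathbf 1\otimes\rho)Y^2]=\sum_{|P|,|Q|\le j}\operatorname{Tr}(\rho PQ)\,PQ .$$

For $k$-generic $\rho$, Lemma 4.4 lets us apply Lemma 4.5 with $a=7/r$, $v=9B_j/4$, $b=B_j$ and $p=m$. The last trace in (13) is then at most $dK^{2m}$, where
$$K=\frac{7n}r+3\sqrt{mnB_j}+mB_j .$$
For all other $\rho$, it is at most $d(nB_j)^{2m}$. Using Lemma 4.3, $d^{1/(2m)}=\sqrt2$ and $n\le d^2$, we obtain
$$|\operatorname{Tr}(\omega X)|\le\sqrt2\,\Big(K^{2m}+d^{-4m}(nB_j)^{2m}\Big)^{1/(2m)}\le\sqrt2\,(K+B_j).$$
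Substitute this into (12) and then into (9), using $dr+n\ge dr$ and $d^{-4m}\le B_j/d$. $\square$

**Proposition 4.7 (Success probability).** *There is an absolute constant $C_1\ge1$ with the following property. For all $1\le r\le d$, all $0\le k\le m$, and every protocol on $n$ copies of $\rho\sim\mu_r$,*
$$\mathbb P\big(W_1(\rho,\sigma)<k+\tfrac12\big)\le C_1\left(\frac{(r+m^3)B_k}d+\frac{mn}{rd}\right).$$

*Proof.* Taking $C_1\ge1/c_0$, we may assume (6). By Lemma 4.1, the event implies $\sum_{j\le k}\operatorname{Tr}(\sigma\Pi_j)>1/2$. Apply Markov's inequality and sum Proposition 4.6 over $j$. By (4), the sums of $B_j$ and of $\sqrt{B_j}$ are dominated by geometric series. Since $k+1\le m$, the probability is at most
$$C\left(\frac{(r+m)B_k}d+\frac{\sqrt{mnB_k}}d+\frac{mn}{rd}\right).$$
The middle term is the geometric mean of $rB_k/d$ and $mn/(rd)$, so the other two terms absorb it. $\square$

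*Proof of Theorem 1.1.* Only the lower bound remains. Put $c_1=1/(8C_1)$ and suppose that $m^3B_k\le c_1d$. If $r\le c_1d/B_k$ and $n\le c_1rd/m$, then Proposition 4.7 bounds the average success probability by $3/8$. Some state of rank $r$ then has failure probability greater than $1/2$.

For arbitrary $r$, apply this at rank $\min\{r,\lfloor c_1d/B_k\rfloor\}$, which is at least one. We get
$$N_r^*\big(W_1,k+\tfrac12,\delta\big)\ge\frac{c_1d}m\min\Big\{r,\frac{c_1d}{2B_k}\Big\}.\tag{14}$$
The case $r=d$ proves the theorem with $c=c_1^2/2$. $\square$

## 5 The exponent and the hashing threshold

### 5.1 Below the threshold

*Proof of Theorem 1.2, part 1.* For $k=\varepsilon m+O(1)$, equations (4) and (5) give
$$d^2/B_k=\Theta\big(\sqrt m\,e^{mR(\varepsilon)}\big).$$
Since $g(\varepsilon)<\log2$, the ratio $B_k/d$ is exponentially small in $m$. The lower bound is now (14) with $k=\lceil\varepsilon m\rceil$.

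The upper bound $O(\sqrt m\,e^{mR(\varepsilon)})$ is Theorem 1.1 with $k=\lfloor\varepsilon m\rfloor-1$. The upper bound $O(rd)$ follows from (2), because $O((rd+\log(1/\delta))/\varepsilon^2)$ copies suffice for trace-distance error $\varepsilon$ at rank $r$ [6, Theorem 1.3].

Finally, let $n\le e^{m(R(\varepsilon)-\gamma)}$. Apply Proposition 4.7 with $k=\lceil\varepsilon m\rceil$ and $r=\lceil\sqrt{n/B_k}\,\rceil\le d$. The average success probability is at most
$$C_1\left(\frac{(1+m^3)B_k}d+(1+m)\frac{\sqrt{nB_k}}d\right),$$
and both terms are exponentially small. $\square$

### 5.2 Above the threshold

Lemma 3.1 charges one unit of distance for each error. This is nearly tight only when the errors can be detected. Above the hashing threshold, the errors have more entropy than $m$ qubits can record, so they become cheaper for every state.

Let $\mathcal E_p=\prod_{i=1}^m\big((1-p)\,\mathrm{id}+p\,\mathcal T_i\big)$ be independent depolarizing noise, and write $x_+=\max\{x,0\}$.

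**Lemma 5.1 (Transport cost of depolarizing noise).** *For every $\rho\in\mathcal D_d$ and $0\le p\le3/4$,*
$$\overline W_1(\rho,\mathcal E_p(\rho))\le\varphi(p):=p-\frac1{18}\int_0^p\big(g(s)-\log2\big)_+^2\,\mathrm ds .$$

*Proof.* Fix $s\in(0,p)$. Let $\rho^{(i)}$ be the result of applying noise of strength $s$ to every qubit except $i$. Put
$$t_i=\tfrac12\|\mathcal T_i(\rho^{(i)})-\rho^{(i)}\|_1,\qquad\bar t=\frac1m\sum_it_i .$$
Since $\frac{\mathrm d}{\mathrm ds}\mathcal E_s(\rho)=\sum_i(\mathcal T_i-\mathrm{id})(\rho^{(i)})$, definition (1) gives
$$\Big\|\frac{\mathrm d}{\mathrm ds}\mathcal E_s(\rho)\Big\|_{W_1}\le m\bar t .\tag{15}$$

Record the errors in classical registers $e_1,\dots,e_m$. They are independent, each with distribution $q=(1-s,\frac s3,\frac s3,\frac s3)$ and entropy $g(s)$. Let $O$ be the output system. Strong subadditivity and the bound $I(e_1\cdots e_m;O)\le\log d$ give
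$$\sum_iH(e_i|O)\ge H(e_1\cdots e_m|O)\ge m\big(g(s)-\log2\big).\tag{16}$$

Now fix $i$. Conditional on $e_i=a$, the output is the state $\omega_a$ obtained by applying the Pauli matrix $a$ to qubit $i$ of $\rho^{(i)}$. The relative entropy dominates the Petz Rényi divergence of order $1/2$. Together with Cauchy–Schwarz, this yields
$$H(e_i|O)\le2\log\operatorname{Tr}\Big[\Big(\sum_a\sqrt{q_a\omega_a}\Big)\sqrt{\mathcal E_s(\rho)}\Big]\le\log\sum_{a,b}\sqrt{q_aq_b}\,\operatorname{Tr}\big(\sqrt{\omega_a}\sqrt{\omega_b}\big).$$
The last trace depends only on the product $u=ab$, taken modulo phases. Also $\sum_a\sqrt{q_aq_{au}}\le1$ for each $u$. Using $\log(1+x)\le x$, we get
$$H(e_i|O)\le\sum_{u\ne\mathsf I}\big\|\sqrt{\omega_{\mathsf I}}\sqrt{\omega_u}\big\|_1\le3\Big\|\sqrt{\rho^{(i)}}\sqrt{\mathcal T_i(\rho^{(i)})}\Big\|_1\le3\sqrt{1-t_i^2}.$$
The second inequality is concavity of the root fidelity, and the third is the Fuchs–van de Graaf inequality.

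Average over $i$ and use (16). By concavity,
$$g(s)-\log2\le3\sqrt{1-\bar t^{\,2}}\le3\sqrt{2(1-\bar t)} .$$
Hence $\bar t\le1-\frac1{18}(g(s)-\log2)_+^2$. Integrating (15) over $s$ proves the lemma. $\square$

*Proof of Theorem 1.2, part 2.* Since $\varepsilon>\varepsilon_*$, we have $\varphi(\varepsilon)<\varepsilon$. By continuity, there is $p\in(\varepsilon,3/4)$ with $\varphi(p)<\varepsilon$. Put $k=\lfloor pm\rfloor$.

The channel $\mathcal E_p$ is the average of $\mathcal N_j$ over $j\sim\mathrm{Binomial}(m,p)$. Lemmas 3.1 and 5.1 therefore give
$$W_1(\rho,\mathcal N_k(\rho))\le m\varphi(p)+\mathbb E|j-k|\le m\varphi(p)+\sqrt m+1 .$$
For large $m$, this is at most $\varepsilon m-\frac12$ for every $\rho$.

By (2) and Lemma 2.2, the hypothesis of Proposition 3.4 holds with $w=m^2w^{\mathcal A}$, where $\mathcal A$ is the set of Pauli operators of weight $k$. This vector has mass $m^2d^2/s_k=e^{m(R(p)+o(1))}$ by (5). The limit superior is thus at most $R(p)<R(\varepsilon)$. $\square$

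## 6 Separation from covariant protocols

When a covariant protocol fails to find the support of $\rho$, it must spread its estimate uniformly over the orthogonal complement. It then misjudges even the magnetization.

*Proof of Theorem 1.3.* Fix $0<\gamma<\frac12-\varepsilon$. Let $V$ be spanned by the computational basis vectors $|x\rangle$ of Hamming weight $|x|\le(\frac12-\varepsilon-\gamma)m$. Its dimension is
$$r=e^{m(h(1/2-\varepsilon-\gamma)+o(1))},$$
so $r/d\to0$. Consider any covariant protocol on $n\le rd/m$ copies.

*The weight on the support.* For large $m$, condition (6) holds with $k=0$. Proposition 4.6 gives
$$a:=\mathbb E_{\rho\sim\mu_r}\operatorname{Tr}\big(\sigma\,\Pi_0(\rho)\big)\le C\Big(\frac{r+m}d+\sqrt{\frac rd}+\frac1m\Big)=o(1).$$
Let $\rho_0$ be a random state with support $V$ whose spectrum is distributed as under $\mu_r$. For an independent Haar unitary $U$, the state $U\rho_0U^\dagger$ has law $\mu_r$. By covariance, the mean estimate $\bar\sigma$ on input $\rho_0$ gives weight exactly $a$ to $V$.

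Every unitary that is the identity on $V$ fixes $\rho_0$, and so commutes with $\bar\sigma$. Thus $\bar\sigma$ is block diagonal, and its block on $V^\perp$ is $(1-a)/(d-r)$ times the identity.

*A Lipschitz witness.* Let
$$H=\sum_x\big(\tfrac m2-|x|\big)_+\,|x\rangle\langle x| .$$
It is Lipschitz: obtain $H_i$ by averaging over the $i$th bit. It satisfies $0\le H\le m/2$. The variance of the binomial distribution gives $\operatorname{Tr}H\le d\sqrt m/2$. Consequently,
$$\operatorname{Tr}(\bar\sigma H)\le\frac{am}2+\frac d{d-r}\cdot\frac{\sqrt m}2=o(m),\qquad\operatorname{Tr}(\rho_0H)\ge(\varepsilon+\gamma)m .$$
By (3), the event $\overline W_1(\rho_0,\sigma)<\varepsilon$ implies $\operatorname{Tr}(\sigma H)>\gamma m$. By Markov's inequality, it has probability $o(1)$, uniformly over the protocols considered. Hence $N^{\rm cov}(\overline W_1,\varepsilon,\delta)>rd/m$ for large $m$. Letting $\gamma\downarrow0$ proves the first inequality of the theorem.

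*Comparison of the exponents.* Concavity gives $h(x)\ge2x\log2$ on $[0,\frac12]$. Therefore
$$\log2+h\big(\tfrac12-\varepsilon\big)-R(\varepsilon)=h\big(\tfrac12-\varepsilon\big)+h(\varepsilon)-\log2+\varepsilon\log3\ge\varepsilon\log3>0 .$$
The last inequality of the theorem follows from (5) and the upper bound of Theorem 1.1 with $k=\lfloor\varepsilon m\rfloor-1$. $\square$

## Appendix A Mean-square estimation

*Proof of Lemma 3.3.* We follow [17, 18]. First take a finitely supported prior, with probabilities $\pi_a$ on states $\rho_a$. Put $\Omega=\sum_a\pi_a\rho_a^{\otimes n}$, and take inverses on its support. Perform the pretty good measurement $\{\Omega^{-1/2}\pi_b\rho_b^{\otimes n}\Omega^{-1/2}\}_b$, completed arbitrarily off that support, and output $\rho_b$. The joint law $q_{ab}$ of the input and output labels is symmetric, so both of its marginals equal $\pi$.

Fix $P\in\mathsf P_m$. Set
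$$f_a=\operatorname{Tr}(P\rho_a),\qquad\Theta=\sum_a\pi_af_a\rho_a^{\otimes n},\qquad\bar P=\frac1n\sum_{i=1}^nP_i ,$$
where $P_i$ acts on the $i$th copy. Then
$$\begin{aligned}
\sum_{a,b}q_{ab}f_af_b&=\|\Omega^{-1/4}\Theta\,\Omega^{-1/4}\|_2^2\\
&\ge2\operatorname{Tr}(\Theta\bar P)-\|\Omega^{1/4}\bar P\,\Omega^{1/4}\|_2^2\\
&\ge2\operatorname{Tr}(\Theta\bar P)-\operatorname{Tr}(\Omega\bar P^2)\;\ge\;\sum_a\pi_af_a^2-\frac1n .
\end{aligned}$$
The first inequality expands a square, and the second is Cauchy–Schwarz. The third uses $\operatorname{Tr}(\rho_a^{\otimes n}\bar P)=f_a$ and $\operatorname{Tr}(\rho_a^{\otimes n}\bar P^2)\le f_a^2+1/n$. It follows that $\sum_{a,b}q_{ab}(f_a-f_b)^2\le2/n$. The measurement does not depend on $P$, so its average loss $\mathbb E\|\rho_a-\rho_b\|_w^2$ is at most $2M(w)/n$.

The POVMs with outcomes in the compact space $\mathcal D_d$ form a convex, weak-$*$ compact set. The average loss is affine and continuous in each of the POVM and the prior. Sion's minimax theorem [22] gives a single POVM satisfying the bound for all finitely supported priors, and in particular for every state. $\square$

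## Appendix B Random states are generic

We use the following form of [19, Theorem 1.11], specialized to the Pauli operators of weight at most $k$.

**Theorem B.1 (Ma–Tan–Wright).** *There is an absolute constant $C_2$ with the following property. Suppose that*
$$\theta:=3\left(\sqrt{\frac{rB_k}d}+C_2\sqrt{\frac{B_k(\log d)^3}d}\right)<1 .$$
*Let $V$ be a Haar random $r$-dimensional subspace of $\mathbb C^d$. With probability at least $1-2d^{-(\log d)^2}$, the map $T_k$ of Definition 4.2 satisfies $(1-\theta)\|x\|\le\|T_kx\|\le(1+\theta)\|x\|$ for all $x$.*

*Proof of Lemma 4.3.* The support of $\rho\sim\mu_r$ is Haar random. For sufficiently small $c_0$, condition (6) gives $\theta\le1/2$. Theorem B.1 then supplies the condition on $T_k$.

For the eigenvalues, write $\rho=GG^\dagger/\operatorname{Tr}(GG^\dagger)$, where $G$ is a $d\times r$ matrix of independent standard complex Gaussians. For a fixed unit vector $u$, the quantity $\|Gu\|^2/d$ is the mean of $d$ independent exponential variables of mean one. It differs from $1$ by more than $1/5$ with probability at most $2e^{-cd}$.

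The unit sphere of $\mathbb C^r$ has a $1/4$-net with at most $9^{2r}$ points. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on this net. Hence
$$\|G^\dagger G/d-\mathbf 1\|\le2/5$$
except with probability $2\cdot9^{2r}e^{-cd}$, which is at most $2e^{-cd/2}$ for small $c_0$. On this event, the ratio of any two nonzero eigenvalues of $\rho$ is at most $7/3$. They therefore lie in $[\frac1{3r},\frac3r]$.

The total failure probability is at most $2d^{-(\log d)^2}+2e^{-cd/2}$. This is at most $d^{-4m}$ once $m$ exceeds an absolute constant. Condition (6) implies $m^3\le c_02^m$, so decreasing $c_0$ excludes the remaining values of $m$. $\square$

## References

[1] A. Grootveld, A. Maloney, J. Pollack and P. Wu. Refined sample complexities from the tomographic rate function. arXiv:2609.40271 (2026).

[2] A. Grootveld, A. Maloney, J. Pollack and P. Wu. The optimal rate function in covariant quantum state tomography. arXiv:2606.16948 (2026).

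[3] M. Keyl. Quantum state estimation and large deviations. *Rev. Math. Phys.* 18 (2006).

[4] R. O'Donnell and J. Wright. Efficient quantum tomography. *STOC* (2016).

[5] J. Haah, A. W. Harrow, Z. Ji, X. Wu and N. Yu. Sample-optimal tomography of quantum states. *IEEE Trans. Inf. Theory* 63 (2017).

[6] A. Pelecanos, J. Spilecki, E. Tang and J. Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806 (2025).

[7] G. De Palma, M. Marvian, D. Trevisan and S. Lloyd. The quantum Wasserstein distance of order 1. *IEEE Trans. Inf. Theory* 67 (2021).

[8] M. M. Wilde, N. Datta, M.-H. Hsieh and A. Winter. Quantum rate distortion coding with auxiliary resources. *IEEE Trans. Inf. Theory* 59 (2013).

[9] C. Rouzé and D. Stilck França. Learning quantum many-body systems from a few copies. arXiv:2107.03333 (2021).

[10] G. De Palma, T. Klein and D. Pastorello. Classical shadows meet quantum optimal mass transport. arXiv:2309.08426 (2023).

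[11] G. De Palma and D. Trevisan. The Wasserstein distance of order 1 for quantum spin systems on infinite lattices. arXiv:2210.11446 (2022).

[12] L. Eldar and A. W. Harrow. Local Hamiltonians whose ground states are hard to approximate. *FOCS* (2017).

[13] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40 (1969).

[14] J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25 (2019).

[15] P. Hayden and A. Winter. Weak decoupling duality and quantum identification. *IEEE Trans. Inf. Theory* 58 (2012).

[16] S. Singh. The entanglement-assisted transmission capacity is a strong converse bound for identification. arXiv:2608.11000 (2026).

[17] S. Grewal, A. Pelecanos, J. Spilecki, E. Tang and J. Wright. Pretty good shadow tomography. arXiv:2610.06781 (2026).

[18] H. K. Mishra, L. Lami and M. M. Wilde. Near-optimal performance of square-root measurement for general score functions and quantum ensembles (2026).

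[19] F. Ma, X. Tan and J. Wright. Haar random codes attain the quantum Hamming bound, approximately. arXiv:2510.07158 (2025).

[20] P.-A. Meyer. *Quantum Probability for Probabilists.* Lecture Notes in Mathematics 1538, Springer (1993).

[21] D. Li. The one and the many: polynomial-time shadow tomography. arXiv:2612.32995 (2026).

[22] M. Sion. On general minimax theorems. *Pacific J. Math.* 8 (1958).
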